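# Which Bayesian Models on Infinite Graphs Are Tractable? A Worst-Case Dichotomy for Graphons Bounded Away from 0 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a nonparametric Bayesian model on exchangeable infinite graphs can be if its posterior is to be computed efficiently. Call a prior tractable if, given any finite set of observed edges and non-edges, the posterior probability of a further edge can be approximated to any fixed accuracy in randomized polynomial time. Assuming NP ≠ RP, we show the following. (i) A graphon bounded away from 0 and 1 lies in the support of a tractable prior if and only if it has the form $F(x+y)$, where $F$, $1-F$ and the density of the scalar latent variable are log-concave. No smoothness is assumed, and the prior is arbitrary. (ii) A single tractable prior supports all of these graphons. (iii) Under any prior of full support, no polynomial-time algorithm guarantees a constant error smaller than the trivial value $1/2$. In particular, no prior of full support is conjugate with polynomial-time updates and predictions. Hardness is worst-case over the data and over the set of observed vertex pairs.

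## 1 Introduction

The Dirichlet process and the Gaussian process combine a large support with a posterior that can be computed. Orbanz [18, 19] proposed to obtain this combination for other infinite objects, with infinite graphs as a motivating case, by taking projective limits of conjugate finite-dimensional models. He also pointed out that conjugacy is vacuous unless the posterior update is simple to evaluate. The question behind the construction is therefore which models on a given type of object have a tractable posterior at all.

Many priors of large support have been proposed for exchangeable graphs [12, 13, 20]. Inference in these models relies on approximations without general running time guarantees. One might hope that a better prior would remove the difficulty, since integrating out a parameter can produce simple formulas, as it does for the Pólya urn.

We show that no prior does so, unless NP = RP. Among graphons bounded away from 0 and 1, a tractable prior can support exactly the log-concave additive models, in which each vertex is described by a single popularity score. One non-constant block model with entries in $(0,1)$ anywhere in the support makes worst-case prediction NP-hard. The result does not assume that the latent space is finite-dimensional or that the graphon is continuous. Both properties are consequences of tractability.

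Hardness of inference is known when the model is part of the input [9], and for particular models [3, 24]. Partition functions of a fixed finite matrix, which correspond to a single known block model, have been studied for exact [7] and approximate [11] computation. The closest work in method is the classification of finite-valued constraint satisfaction problems by Thapper and Živný [25]; see [5] for infinite domains. We take from [25] the alternative between an encoding of Max-Cut and a randomized midpoint operation. Two further problems arise here: the graphon is integrated out under an arbitrary prior, and it is only measurable. Our main contributions are a reduction from priors to individual graphons, and a proof that midpoints force continuity, additivity and log-concavity.

## 2 Formal Setup and Notation

Let $E$ be the set of unordered pairs of distinct natural numbers. An infinite graph is an element $X^E$ of $\{0,1\}^E$. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a graph by drawing i.i.d. uniform variables $\xi_i$, and then including each edge $ij$ independently with probability $\Theta_{ij}=W(\xi_i,\xi_j)$. We identify graphons that generate the same distribution. They then form a compact metric space under the cut distance $\delta_\square$, in which step functions are dense [14]. Every exchangeable distribution on $\{0,1\}^E$ is a mixture with respect to a prior $\Pi$ on this space [20]. Supports refer to $\delta_\square$. We call $W$ *positive* if $\eta\le W\le 1-\eta$ almost everywhere for some $\eta>0$.

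As in [18], data are the coordinates $X^I$ in an arbitrary finite set $I\subset E$. We record them as a *pattern* $H$, the simple graph formed by the pairs in $I$, with sign $s_{ij}=+$ for an edge and $s_{ij}=-$ for a non-edge. Write $|H|:=|I|$, and $f^+:=f$, $f^-:=1-f$ for any function $f$. The likelihood and the marginal probability of $H$ are
$$t(H,W):=\int\prod_{ij\in I}W^{s_{ij}}(\xi_i,\xi_j)\,d\xi,\qquad P(H):=\int t(H,W)\,d\Pi(W).\tag{1}$$
The functions $t(H,\cdot)$ are continuous and separate graphons [14].

### 2.1 Tractability

**Definition 1 (Tractable Prior).** The problem of *$\varepsilon$-prediction* is as follows. Given a pattern $H$ with $P(H)>0$ and an unobserved pair $e$, output $P(X_e=1\mid H)$ up to additive error $\varepsilon$. The prior is *tractable* if, for each fixed $\varepsilon>0$, a randomized polynomial-time algorithm solves this problem with probability at least $2/3$ on every input.

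*Example: Conjugacy.* The predictive probability is the posterior mean of $\Theta_e$. Suppose a model is conjugate in the sense of [18], its posterior index is computable in polynomial time, and posterior means can be approximated from the index in polynomial time. Then the prior is tractable. The same holds if the posterior of $\Theta_e$ has a polynomial-time approximate sampler.

Throughout, NP-hardness refers to randomized polynomial-time Turing reductions. An NP-hard problem has no randomized polynomial-time algorithm unless NP = RP. For a graph $G$, let $\mathrm{unc}(G)$ be the least number of edges left uncut by a bipartition. We use one hardness result [4]:

> There are $\theta,\varepsilon_0>0$ such that, for graphs with $n$ vertices and maximum degree three, it is NP-hard to distinguish $\mathrm{unc}(G)\le(\theta-\varepsilon_0)n$ from $\mathrm{unc}(G)\ge(\theta+\varepsilon_0)n$.

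## 3 From Priors to Individual Graphons

The first step shows that mixing cannot hide the complexity of a component.

**Definition 2 (Hard Graphon).** A positive graphon $W$ is *hard* if, for some $\Delta$ and $\gamma>0$, it is NP-hard to approximate $\log t(H,W)$ up to $\gamma|H|$ on patterns of maximum degree at most $\Delta$.

**Theorem 1 (Isolation).** *Let $W_0$ be a hard positive graphon. There are an open neighborhood $O$ of $W_0$ and an $\varepsilon>0$ such that $\varepsilon$-prediction is NP-hard for every prior with $\Pi(O)>0$.*

*Proof Sketch.* On patterns of bounded degree, $|H|^{-1}\log t(H,W)$ is continuous at $W_0$, uniformly in $H$. It therefore suffices to concentrate the posterior on a fixed neighborhood of $W_0$. Auxiliary data of linear size do so, however small the prior mass of the neighborhood. The complete proof is in App. A. □

## 4 Classification

**Definition 3 (Additive Log-Concave Graphon).** A graphon is *additive log-concave* if it generates the same distribution as a model with edge probabilities
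$$\Theta_{ij}=F(x_i+x_j),$$
where the $x_i$ are i.i.d. with a log-concave density on $[0,1]$, the function $F:[0,2]\to(0,1)$ is continuous, and $F$ and $1-F$ are both log-concave.

*Example.* Constant $F$ gives the Erdős–Rényi model. Logistic $F$ gives the $\beta$-model [8] with bounded log-concave random effects.

If $F$ takes the same value at two points, then $F$ and $1-F$ are both constant between them, and hence both maximal there. So $F$ is constant or strictly monotone. In the second case, the distribution of the degree $\int W(\xi,y)\,dy$ has no atoms. Thus a non-constant graphon whose degree distribution has an atom, such as a block model, is not additive log-concave.

**Theorem 2 (Dichotomy).** *Every positive graphon is hard or additive log-concave.*

*Proof Sketch.* Small patterns define log-likelihood functions of latent positions. If a symmetric combination of these has only asymmetric maximizers, it encodes Max-Cut. Otherwise, any two latent positions have a random midpoint. For a measurable graphon, this argument at first applies only to positions that interact through paths of length at least three. These suffice to embed the latent space in the plane. Non-planarity of $K_5$ then makes the rows of $W$ compact in $L^2$, so that paths of length two can be used. These embed the latent space in the line and make $W$ continuous. Finally, single pairs identify the midpoint with an arithmetic mean. The complete proof is in App. B. □

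## 5 Construction of a Tractable Nonparametric Model

All the graphons left open by Theorem 2 can be accommodated in one model.

**Theorem 3 (A Tractable Prior).** *There is a prior $\Pi^*$ whose support contains every additive log-concave graphon, and for which $\varepsilon$-prediction takes randomized time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Consider pairs $(F,V)$ of rational polynomials with $V''>0$ on $[0,1]$, and with $0<F<1$ and $(\log F^\pm)''<0$ on $[0,2]$. Each pair defines an additive log-concave graphon with latent density proportional to $e^{-V}$.

*Approximation.* A log-concave density on $[0,1]$ is an $L^1$ limit of such densities: approximate its negative logarithm from below by Lipschitz convex functions, and these by polynomials. A constant $F$ is a limit of non-constant linear functions.

Let $F$ be non-constant, and increasing without loss of generality. Rescale its argument slightly and convolve with a narrow, smooth, compactly supported log-concave density. This preserves log-concavity of $F^\pm$ [21], so we may assume that $F$ is smooth with $F'>0$ on a neighborhood of $[0,2]$. For $Q=F^{-1}$, the two concavity conditions read
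$$-Q'(p)/p\le Q''(p)\le Q'(p)/(1-p).$$
Adding $\delta p$ to $Q$ makes both strict. We can then approximate $F$ in $C^2$ by rational polynomials.

*Definition of the prior.* The conditions on $(F,V)$ are decidable by Sturm's theorem. List the resulting graphons as $W_1,W_2,\dots$, repeating entries so often that the $k$th pair is computable in time polynomial in $k$, together with a Lipschitz constant for $V$ and $\log F^\pm$ written in unary. Put $\Pi^*:=\sum_k2^{-k}\delta_{W_k}$.

*Prediction.* We have $P(H)\ge t(H,W_1)/2\ge e^{-O(|H|+1)}$. Hence the first $O(|H|+\log(1/\varepsilon))$ terms give $P(H)$ up to relative error $\varepsilon$. Up to a power of $\int e^{-V}$, each likelihood is an integral $\int_{[0,1]^n}e^{-\Phi}$, where $\Phi$ is explicit, convex and has a polynomially bounded Lipschitz constant. Such integrals can be approximated to relative error $\varepsilon$ in randomized time polynomial in $n$, the Lipschitz constant and $1/\varepsilon$ [2]. The predictive probability is a ratio of two values of $P$. □

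**Corollary 1.** *Assume NP ≠ RP. A positive graphon lies in the support of some tractable prior if and only if it is additive log-concave. Moreover, there is an open dense set of graphons that has probability zero under every tractable prior.*

*Proof.* The equivalence combines Theorems 1–3. For the second claim, take a countable dense set of non-constant positive step functions, and the union of their neighborhoods from Theorem 1. □

The constant answer $1/2$ always solves $\frac12$-prediction. For priors of full support it cannot be improved, as we prove in App. C.

**Corollary 2.** *If $\Pi$ has full support, then $\varepsilon$-prediction is NP-hard for every $\varepsilon<1/2$.*

The following table lists some consequences.

| Prior | Relevant graphons | Prediction |
|---|---|---|
| Beta prior on an Erdős–Rényi model | Constant | Closed form |
| $\Pi^*$ | Additive log-concave | Polynomial time |
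| Infinite relational model [12] | Block models | NP-hard |
| Non-constant positive distance model, uniform on a sphere | Constant degree | NP-hard |
| Any prior of full support | All | NP-hard for all $\varepsilon<1/2$ |

## 6 Discussion and Conclusion

Unless NP = RP, no construction, by projective limits or otherwise, yields a prior on exchangeable graphs that has full support and polynomial-time prediction from every finite set of coordinates. Posterior consistency at a graphon requires that graphon to be in the support. Tractability is therefore incompatible with consistency at even one non-constant positive block model.

The results have three restrictions. First, positivity cannot simply be dropped. Under the two-block graphon with value 1 between blocks and 0 within them, prediction reduces to solving parity equations. We do not classify graphons that approach 0 or 1. Second, Corollary 1 characterizes the graphons a tractable prior can support. A particular prior on these graphons can still be intractable, for example through uncomputable weights. Third, the hard instances are sparse and adversarially chosen. We make no claim about completely observed graphs, or about data drawn from the model itself.

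## A Proof of Theorem 1

Let $\eta\le W_0\le1-\eta$. Fix $\Delta$ and $\varepsilon\in(0,\frac12]$, and put $\delta:=\varepsilon\eta(\eta/2)^{2\Delta}$.

**Lemma 1.** *Suppose $\delta_\square(W,W_0)<\delta$ and $H$ has maximum degree at most $\Delta$. Then $|\log t(H,W)-\log t(H,W_0)|\le2\varepsilon|H|$, and $t(H,W)\ge\frac\eta2\,t(H-e,W)$ for every pair $e$ of $H$.*

*Proof.* After rearranging $W$, we have $|\iint A(x)B(y)(W-W_0)|\le\delta$ for all measurable $A,B:[0,1]\to[0,1]$. Consider hybrid integrals $Z(H)$ of the form (1), in which each pair uses either $W$ or $W_0$. We show by induction on $|H|$ that switching one pair $e=ij$ from $W_0$ to $W$ multiplies $Z(H)$ by a factor in $[1-\varepsilon,1+\varepsilon]$. The value before the switch is at least $\eta Z(H-e)$, so both values are then at least $\frac\eta2Z(H-e)$.

Let $H^\circ$ be $H$ without the pairs containing $i$ or $j$. When all other variables are fixed, the pairs adjacent to $e$ contribute a factor $A(\xi_i)B(\xi_j)$. By the induction hypothesis, the switch therefore changes $Z(H)$ by at most
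$$\delta Z(H^\circ)\le\delta(2/\eta)^{2\Delta}Z(H-e)=\varepsilon\eta Z(H-e).$$
This completes the induction. Switching all pairs in turn proves the lemma. □

The next lemma uses the posterior concentration argument of Schwartz [23].

**Lemma 2.** *There is an open neighborhood $O$ of $W_0$ with the following property. If $\Pi(O)>0$, one can construct, in time polynomial in $m$, a pattern $B$ such that*
$$|\log P(H\mid B)-\log t(H,W_0)|\le2\varepsilon|H|+\log2,\qquad P(H\mid B)\ge\tfrac\eta4P(H-e\mid B)$$
*for all patterns $H$ on vertices outside $B$ with $|H|\le m$ and maximum degree at most $\Delta$, and all pairs $e$ of $H$.*

*Proof.* Let $\mathcal N$ be the open $\delta$-ball around $W_0$, and let $p^k_W$ be the distribution of the graph on $k$ vertices. The divergence $\mathrm{KL}(p^k_{W_0}\|p^k_W)\in[0,\infty]$ is continuous in $W$, non-decreasing in $k$, and eventually positive if $W\ne W_0$. By compactness, there are $k$ and $\sigma>0$ such that it is at least $2\sigma$ outside $\mathcal N$. Let $O$ be the set on which it is less than $\sigma$. On $O$, all probabilities $p_W^k(G)$ are bounded away from zero.

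Let $B$ consist of $\lceil Np^k_{W_0}(G)\rceil$ disjoint, completely observed copies of each graph $G$ on $k$ vertices. Let $h$ be the entropy of $p^k_{W_0}$. Then $t(B,W)\le e^{-N(h+2\sigma)}$ outside $\mathcal N$, and $t(B,W)\ge ce^{-N(h+\sigma)}$ on $O$, with $c>0$ independent of $N$. For a suitable $N$ linear in $m$,
$$\Pi(\mathcal N^c\mid B)\le\frac{e^{-\sigma N}}{c\,\Pi(O)}\le\tfrac12(\eta/2)^m.$$
Put $J(H):=\int_{\mathcal N}t(H,W)\,d\Pi(W\mid B)$. Lemma 1 gives $J(H)\ge\frac12(\eta/2)^m$, so $J(H)\le P(H\mid B)\le2J(H)$. Both claims now follow from Lemma 1. □

To prove the theorem, take $\Delta,\gamma$ from Definition 2, with $\gamma\le 1$, and set $\varepsilon=\gamma/5$. By the chain rule, $P(H\mid B)$ is a product of $|H|$ predictive probabilities, each at least $\eta/4$. Predictions with error $\varepsilon\eta/4$ give the logarithm of each factor up to $2\varepsilon$. They hence give $\log t(H,W_0)$ up to $4\varepsilon|H|+\log2$. This is at most $\gamma|H|$ except for patterns of bounded size, which can be tabulated. □

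## B Proof of Theorem 2

### B.1 Latent Positions and Scores

Fix $W$ with $\eta\le W\le1-\eta$. As in [15], we represent a latent position by its row. The set $\{f\in L^2[0,1]:\eta\le f\le1-\eta\}$ is compact and metrizable in the weak topology. Let $\mu$ be the distribution of $W(\xi,\cdot)$ in this set, and let $S$ be its support.

We also write $W$ for the integral operator. An eigenfunction $\psi$ with eigenvalue $\lambda\neq0$ is a function of the row, since $\lambda\psi(\xi)=\langle W(\xi,\cdot),\psi\rangle$. The closed span of these eigenfunctions contains almost all rows, and hence contains $S$. By the spectral expansion, we may therefore regard $W$ as a kernel on $(S,\mu)$, and each $x\in S$ as a function $f_x\in L^2(\mu)$. Then:

- $f_x=W(x,\cdot)$ for almost every $x$.
- $\eta\le f_x\le1-\eta$ and $f_x\perp\ker W$ for every $x$.
- The map $x\mapsto f_x$ is injective and weakly continuous.

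The operator $W$ is compact, so $x\mapsto g_x:=Wf_x$ is injective and norm continuous. We metrize $S$ by $\|g_x-g_{x'}\|$. A point $x$ is *flat* if $f_x$ is constant.

*Gadgets.* A gadget is a pattern $\Gamma$ with $k$ distinguished vertices, its terminals. Its function $t_\Gamma(x_1,\dots,x_k)$ is obtained from (1) by integrating over the other vertices only, using $f_x^\pm$ for a pair between such a vertex and a terminal in position $x$. The gadget has *level* $\ell$ if its terminals are at mutual distance at least $\ell$. A level is *available* if all its gadget functions are defined and continuous.

- Level 3 is always available. No vertex is adjacent to two terminals, and tensor products of bounded weakly convergent sequences converge weakly.
- Level 2 is available if $x\mapsto f_x$ is continuous in $L^2$.
- Level 1 is available if $W$ has a continuous version on $S^2$, which we then use for pairs of terminals.

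Paths of length four give the level 3 functions
$$K(x,z):=\langle g_x,g_z\rangle,\qquad \bar K(x,z):=\langle Wf_x^-,g_z\rangle.$$
The sum $K+\bar K$ does not depend on $x$.

*Scores.* Fix an available level. A *term* is $\log t_\Gamma$ for a gadget of that level, with each terminal assigned a variable or a constant in $S$, and no variable assigned twice. A *score* is obtained from a finite non-negative linear combination of terms by maximizing over some of the variables and adding a real number. Scores are continuous and form a convex cone. A score on $S^k\times S^k$ is *symmetric* if $c(z,z')=c(z',z)$. It *breaks symmetry* if it is symmetric and no maximizer has $z=z'$.

### B.2 Symmetry Breaking Implies Hardness

The reduction follows the scheme of [25], with compactness in place of finiteness.

**Lemma 3.** *Every symmetric score $c$ has a maximizer $(z,z')$ with the following property. For each $\rho>0$ there is a symmetric score all of whose maximizers have their $v$th coordinate pair within $\rho$ of $(z_v,z'_v)$ or $(z'_v,z_v)$, for every $v$.*

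*Proof.* We first show that the unordered pairs $\{K(x,e),K(x',e)\}$, $e\in S$, determine $\{x,x'\}$. Suppose two pairs give the same values, and write their images under $x\mapsto g_x$ as $g\pm d$ and $g'\pm d'$. Then $g-g'$ is orthogonal to all four vectors, so $g=g'$. Also $\langle d,h\rangle^2=\langle d',h\rangle^2$ for each of the four vectors $h$. Averaging over the signs gives
$$\langle d,g\rangle^2+\|d\|^4=\langle d',g\rangle^2+\langle d,d'\rangle^2,\qquad \langle d,g\rangle^2+\langle d,d'\rangle^2=\langle d',g\rangle^2+\|d'\|^4.$$
Hence $\|d\|^4+\|d'\|^4=2\langle d,d'\rangle^2$, and $d=\pm d'$.

Let $c_1,c_2,\dots$ list the symmetric scores $\log [K(z_v,e)K(z_v',e)]$ and $\log[\bar K(z_v,e)\bar K(z'_v,e)]$, for all $v$ and for $e$ in a countable dense set. Their values determine the product and the sum of $K(z_v,e)$ and $K(z_v',e)$, and therefore each $\{z_v,z'_v\}$. Let $Z_0=\arg\max c$, and let $Z_j$ be the set of maximizers of $c_j$ on $Z_{j-1}$. Choose $(z,z')\in\bigcap_j Z_j$. By compactness, some $Z_j$ lies in the open set described in the lemma.

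For continuous $h,h'$ on a compact set, the maximizers of $h+\varepsilon h'$ accumulate, as $\varepsilon\downarrow0$, only at maximizers of $h'$ on $\arg\max h$. Applying this $j$ times shows that $c+\varepsilon_1(c_1+\varepsilon_2(\cdots+\varepsilon_jc_j))$ is a suitable score, if $\varepsilon_j,\dots,\varepsilon_1$ are chosen small in this order. □

An *automorphism* is a bijection $\iota$ of $S$ that preserves all gadget functions of the level considered. The next lemma replaces constants by variables; see [16] for related results on orbits.

**Lemma 4.** *Let $a\in S^r$ and $\rho>0$. There is a score $p$ without constants, on some $S^N$ with $N\ge r$, whose maximum is $0$. Some maximizer has first $r$ coordinates equal to $a$. Every maximizer has its first $r$ coordinates within $\rho$ of $\iota a$ for some automorphism $\iota$.*

*Proof.* Extend $a$ to a sequence $(a_i)$ that visits each non-empty open set infinitely often. Take an unsigned gadget and assign distinct indices to its terminals. Each sequence $\alpha\in S^{\mathbb N}$ then defines a probability distribution $q_\alpha$ on the signs, and $-\mathrm{KL}(q_a\|q_\alpha)$ is a score in $\alpha$ without constants. Enumerate these scores and let $p_j$ be the sum of the first $j$.

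If no $p_j$ is suitable, compactness gives a sequence $\alpha$ at which all these scores vanish, and whose first $r$ entries are not of the form $\iota a$. Let $R$ be the set of accumulation points of $(a_i,\alpha_i)$. Its first projection is $S$. Approximating with distinct indices shows that $t_\Gamma(b_1,\dots,b_k)=t_\Gamma(\beta_1,\dots,\beta_k)$ for all $(b_j,\beta_j)\in R$, repetitions included.

Applied to $K$, this shows that $R$ is the graph of an isometry $\iota$. An isometry of a compact metric space into itself is onto, so $\iota$ is an automorphism. Finally, $K(\alpha_i,\iota b)=K(a_i,b)=K(\iota a_i,\iota b)$ for all $b$. Thus $\alpha_i=\iota a_i$ for all $i$, a contradiction. □

For a list $\mathcal L$ of terms without constants, let $\mathrm{val}(\mathcal L)$ be the maximum of their sum. We turn lists into patterns by random degree reduction, as in [26].

**Lemma 5.** *Fix finitely many gadgets of an available level, and $\varepsilon>0$. There are constants $\Delta,R$ and a randomized polynomial-time algorithm that turns a list $\mathcal L$ of $m$ terms using these gadgets into a pattern $H$. The pattern has maximum degree at most $\Delta$ and consists of at most $R$ copies of each term. With probability at least $0.8$, at most $\varepsilon Rm$ copies are missing and*
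$$|\log t(H,W)-R\,\mathrm{val}(\mathcal L)|\le3\varepsilon Rm.$$
*On the same event, the same bound holds for one prescribed sublist and its subpattern.*

*Proof.* Let the gadgets have at most $r$ terminals and satisfy $\log t_\Gamma\ge-C$, with $C\ge1$. Put $R=LD$ and $M=Rm$, for integers $D,L$ chosen below. A variable that occurs in $d$ terms receives a population of $Ld$ vertices. Make $R$ copies of each term, with new internal vertices, and with terminals drawn independently and uniformly from the appropriate populations.

For an assignment $y$ of points of $S$ to the at most $Lrm$ population vertices, let $T(y)$ be the sum over all copies. Its expectation is at most $R\,\mathrm{val}(\mathcal L)$, as one sees by drawing a single representative from each population. Choose a net of $N_0$ points such that rounding to it changes each term by at most $\varepsilon$. By Hoeffding's inequality,
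$$\sup_yT(y)\le R\,\mathrm{val}(\mathcal L)+2\varepsilon M$$
fails with probability at most $N_0^{Lrm}\exp(-2\varepsilon^2LDm/C^2)$. For large $D$, this is less than $0.05$ for all $L$ and $m$.

Conversely, place each population in a small ball around the optimal value of its variable. Then $T\ge R\,\mathrm{val}(\mathcal L)-\varepsilon M$. All balls of the required radius have measure at least some $\beta>0$. If $D\ge r\log(1/\beta)/\varepsilon$, it follows that $\log\int e^{T}$ is within $2\varepsilon M$ of $R\,\mathrm{val}(\mathcal L)$. Both bounds apply equally to the sublist.

Now delete each copy that shares two terminals with another copy, or has a terminal used by more than $\Delta_0$ other copies. The expected number of copies at a vertex is $D$. A given copy is deleted with probability at most $r^2D/L+rD/\Delta_0$, which is less than $\varepsilon/(10C)$ for large $L$ and $\Delta_0$. With probability at least $0.9$, at most $\varepsilon M/C$ copies are deleted, and $T$ changes uniformly by at most $\varepsilon M$. What remains is a simple pattern of bounded degree. □

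**Proposition 1.** *If a score of an available level breaks symmetry, then $W$ is hard.*

*Proof.* Apply Lemma 3 with small $\rho$, and maximize over all variables except a coordinate pair with $z_v\ne z_v'$. This gives a score $c$ on $S\times S$ that breaks symmetry. Apply Lemma 3 to $c$. We obtain a maximizer $(a,b)$ of $c$ and, for any $\rho$, a symmetric score $h$ whose maximizers are within $\rho$ of $(a,b)$ or $(b,a)$. Normalize $\max c=\max h=0$, so that $\omega:=-c(a,a)-c(b,b)>0$. For a graph $G$ with $n$ vertices and maximum degree three, put
$$\Phi_G:=\Lambda\sum_vh(x_v,x'_v)+\sum_{vw\in G}\big[c(x_v,x_w)+c(x'_v,x'_w)\big].$$
For $\Lambda$ large, independently of $G$, every maximizer has each $(x_v,x'_v)$ within $\rho$ of $(a,b)$ or $(b,a)$. Otherwise, moving that pair to a maximizer of $h$ would increase $\Phi_G$. Such an assignment defines a cut, in which cut edges contribute approximately $0$ and uncut edges approximately $-\omega$. By symmetry of $h$, every cut arises from maximizers of $h$. Hence, for any $\varepsilon>0$ and sufficiently small $\rho$,
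$$|\max\Phi_G+\omega\,\mathrm{unc}(G)|\le\varepsilon n.$$

Replace each occurrence of a constant in $c$ and $h$ by a new variable $\alpha_i$, shared among all their copies. As functions of $\alpha$, the quantities $n^{-1}\max\Phi_G$ are bounded and equicontinuous uniformly in $G$, and invariant under automorphisms. Add $\Lambda'n\,p(\alpha)$, where $p$ comes from Lemma 4 with a small radius and $\Lambda'$ is large. The maximum over all variables then differs from the original maximum by at most $\varepsilon n$.

Finally, give each copy of a score its own auxiliary variables, round the finitely many weights to nearby rationals, and clear denominators. We obtain a list $\mathcal L$ of $m=O(n)$ terms from a fixed finite family, whose value determines $\mathrm{unc}(G)$ up to $3\varepsilon n/\omega$. Choose $\varepsilon<\omega\varepsilon_0/6$. By Sec. 2.1, approximating $\mathrm{val}(\mathcal L)$ up to $\gamma m$ is NP-hard for some $\gamma>0$. Lemma 5 completes the proof. □

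### B.3 Midpoints

From now on, assume that no score of any available level breaks symmetry. We have to show that $W$ is additive log-concave.

**Lemma 6.** *Fix an available level and $a,b\in S^k$. There is a random $m\in S^k$ such that, for all scores $c$ on $S^k\times S^k$,*
$$\mathbb E\,c(m,m)\ge\tfrac12[c(a,b)+c(b,a)].\tag{2}$$

*Proof.* The functions $m\mapsto c(m,m)-\frac12[c(a,b)+c(b,a)]$ form a convex cone in $C(S^k)$. None is everywhere negative, since the symmetrization of $c$ has a maximizer on the diagonal. The Hahn–Banach theorem separates this cone from the open cone of negative functions by a probability measure. □

In particular, for each score $c$ on $S^k$,
$$\mathbb E\,c(m)\ge\tfrac12[c(a)+c(b)],\tag{3}$$
and (3) remains true for the same $m$ if $a_v$ and $b_v$ are exchanged in any set of coordinates. We often combine these inequalities with a consequence of Jensen's inequality. For a random $p\in(0,1)$ and a number $q\in(0,1)$,
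$$\mathbb E\log p\ge\log q\ \text{ and }\ \mathbb E\log(1-p)\ge\log(1-q)\quad\Longrightarrow\quad p=q\text{ a.s.}\tag{4}$$

The next lemma will let us remove the randomness.

**Lemma 7.** *Let $a\ne b$ be points of $S$ that are not both flat. There is a symmetric level 3 term $c(x,x')$ with $2c(a,b)>c(a,a)+c(b,b)$.*

*Proof.* Suppose not. Take a pattern containing a terminal $x$, possibly some constant terminals, and a marked internal vertex $y$. Let $G_x(y)$ be its integral over the other internal vertices. Join two copies by a pair of sign $\pm$ between their marked vertices, and suppose the result has level 3. Its function is $(\int G_x)(\int G_{x'})\,w_{xx'}^\pm$, where
$$w_{xx'}:=\frac{\langle G_x,WG_{x'}\rangle}{\int G_x\int G_{x'}}.$$
By assumption, $w^\pm_{ab}\le(w^\pm_{aa}w^\pm_{bb})^{1/2}$. Adding the two inequalities and comparing geometric with arithmetic means gives
$$w_{aa}=w_{ab}=w_{bb}.\tag{5}$$

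Fix a sign $s$, and put $\nu_x:=f_x^s/\int f_x^s$ and $v_x:=W\nu_x$. If $y$ is simply adjacent to $x$, then (5) gives $\langle\nu_a,v_a\rangle=\langle\nu_b,v_b\rangle=:w$.

Next, make $y$ adjacent to one constant terminal $a$. Join it by parallel paths of length two to a second constant terminal $a$, and likewise to $x$. The doubled gadget has level 3. For any non-negative integers $i,j,k,l$, we can choose the paths so that, up to a factor depending only on $x$,
$$G_x=\nu_a\,v_a^k(1-v_a)^l\,v_x^i(1-v_x)^j.$$
By (5),
$$\langle G_a,WG_b\rangle\textstyle\int G_a-\langle G_a,WG_a\rangle\int G_b=0.$$
For fixed $i,j$, the left side is the moment of order $(k,l)$ of a finite signed measure on $[\eta^3,1]^2$. The two coordinates are the products of $v_a$ and of $1-v_a$ over the three integration variables. All moments vanish, so the measure is zero. The identity therefore also holds for $k=-i$ and $l=-j$. With $r_\pm:=v_b^\pm/v_a^\pm$, it then reads
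$$\int(v_a-w)\,r_+^i\,r_-^j\,\nu_a\,d\mu=0\qquad\text{for all }i,j\ge0.$$
Hence $(v_a-w)\nu_a$ is orthogonal to every bounded measurable function of $(r_+,r_-)$.

On the set $B:=\{v_a\ne v_b\}=\{r_+\ne r_-\}$, we have $v_a=(1-r_-)/(r_+-r_-)$. So $(v_a-w)1_B$ is such a function, and $v_a=w$ almost everywhere on $B$. Exchanging $a$ and $b$ gives $v_b=w$ almost everywhere on $B$. Thus $B$ is a null set, and $\nu_a-\nu_b\in\ker W$.

The function $\nu_a-\nu_b$ is now orthogonal to $1$, $f_a$ and $f_b$, and lies in their span. It is therefore zero. Using both signs $s$, we get $f_a\propto f_b$ and $1-f_a\propto1-f_b$. Since $f_a\ne f_b$, both are constant, a contradiction. □

An *average* is a function $u(x)=\langle f_x,\varphi\rangle$, with $\varphi$ a probability density, such that $\log u$ and $\log(1-u)$ are level 3 scores. The function $u_1(x):=\int f_x$ is an average, and $u_2(x):=\int g_x$ is a positive multiple of one. We call $m\in S$ a *midpoint* of $a$ and $b$ if
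$$u^\pm(m)^2\ge u^\pm(a)\,u^\pm(b)\qquad\text{for all averages }u.\tag{6}$$
With $\kappa:=\sqrt\eta/2$, these two inequalities imply
$$u(m)=(1-\lambda)u(a)+\lambda u(b)\qquad\text{for some }\lambda=\lambda(u)\in[\kappa,1-\kappa].\tag{7}$$

**Lemma 8.** *Let $a,b\in S$. Either $a$ and $b$ have a midpoint, or there is a random flat point of $S$ whose constant value $A$ satisfies*
$$\mathbb E\log A^\pm\ge\tfrac12\log[u^\pm(a)u^\pm(b)]\qquad\text{for all averages }u.\tag{8}$$

*Proof.* The laws on $S$ that satisfy (3) for all level 3 scores in one variable form a non-empty compact set. Let $(c_j)$ be a uniformly dense sequence of these scores. Choose a law $\pi$ in the set that maximizes $\sum_j2^{-j}(1+\|c_j\|_\infty)^{-1}\int c_j\,d\pi$.

Draw $z,z'$ independently from $\pi$. Then draw $m$ as in Lemma 6 for the pair $z,z'$. The admissible laws have a closed graph, so a measurable selection exists. By (3), $\mathbb E\,c(m)\ge\int c\,d\pi$ for every level 3 score in one variable. By maximality, equality holds for all of them.

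Suppose the support of $\pi$ contains two distinct points that are not both flat, and take $c$ from Lemma 7. The function $x\mapsto c(x,x)$ is a level 3 score, since merging terminals at distance at least three creates no loops or repeated pairs. Its conditional expectation at $m$ is at least $\frac12[c(z,z)+c(z',z')]$ by (3), and at least $c(z,z')$ by (2). The second bound is strictly larger with positive probability, which contradicts equality. So $\pi$ is a point mass or is carried by flat points. □

Averages approximate point evaluations, by Doob's martingale argument [10].

**Lemma 9.** *For $x_1,\dots,x_r\in S$ and almost every $y$, the vector $(f_{x_i}(y))_i$ is a limit of vectors $(u(x_i))_i$, with $u$ an average.*

*Proof.* Let $z_j$ run through a countable dense set, visiting each point infinitely often. Draw $Y\sim\mu$, and then conditionally independent bits with odds $K(Y,z_j):\bar K(Y,z_j)$. The bits determine $Y$ almost surely. The posterior density $\varphi_N$ of $Y$ given $N$ bits is proportional to a product of functions $K(\cdot,z_j)$ and $\bar K(\cdot,z_j)$, so it defines an average. By martingale convergence, $\langle f_{x_i},\varphi_N\rangle\to f_{x_i}(Y)$ almost surely. □

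### B.4 Continuity of the Graphon

*Step 1: $(u_1,u_2)$ embeds $S$ in the plane.* Suppose $u_1$ and $u_2$ agree at $a$ and $b$. Apply Lemma 6 to the tuples $(a,a)$ and $(b,b)$. By (4), $u_1$ and $u_2$ take those same values at $m_1$ and $m_2$.

A path of length four with a negative third pair has the function $u_2(x)u_1(x')-K(x,x')$. At the points under consideration, this equals $C-K(x,x')$ for a constant $C$. Apply (3) with the second coordinates exchanged, and then (4) to $K/C$. This gives $K(m_1,m_2)=K(a,b)$ almost surely. Without the exchange, (3) now yields
$$K(a,b)^2\ge K(a,a)K(b,b).$$
By Cauchy–Schwarz, $g_a\propto g_b$. Their integrals agree, so $a=b$.

*Step 2: $x\mapsto f_x$ is continuous in $L^2$.* Suppose $x_n\to x$ while $\|f_{x_n}-f_x\|\ge\varepsilon$. Pass to a subsequence along which $1\{f_{x_n}>t\}$ and $1\{f_{x_n}<s\}$ have weak limits $p_t$ and $q_s$, for all rational $s,t$. If $\int p_tq_s=0$ whenever $s<t$, then $\lim_n\limsup_l\|f_{x_n}-f_{x_l}\|=0$. This contradicts weak lower semicontinuity of the norm. So $\int p_tq_s>0$ for some $s<t$.

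All integrals $\int p_t^iq_s^{5-i}$ are then positive. By taking iterated weak limits, we find five members $z_1,\dots,z_5$ of the sequence such that, for every $J\subset\{1,\dots,5\}$, the set where $f_{z_i}>t$ for $i\in J$ and $f_{z_i}<s$ for $i\notin J$ has positive measure. By Lemma 9, there is an average $u_J$ with
$$u_J(z_i)>t\quad(i\in J),\qquad u_J(z_i)<s\quad(i\notin J).$$

Let $C_{ij}$ be the compact set of points at which every average lies weakly between its values at $z_i$ and $z_j$. For $a,b\in C_{ij}$, alternative (8) is impossible: the full and the empty index set would give $\mathbb EA\ge t$ and $\mathbb EA\le s$. So $a$ and $b$ have a midpoint, which lies in $C_{ij}$. By (7) and Step 1, repeated insertion of midpoints produces a continuous path from $z_i$ to $z_j$ in $C_{ij}$.

If $\{i,j\}$ and $\{k,l\}$ are disjoint, $u_{\{i,j\}}$ separates $C_{ij}$ from $C_{kl}$. We have thus mapped $K_5$ continuously into the plane so that vertex-disjoint edges have disjoint images. The van Kampen–Flores theorem [17] states that no such map exists. This proves Step 2, and level 2 is available.

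*Step 3: $u_1$ is injective.* Repeat Step 1 with paths of length two. Their functions are $\langle f_x,f_{x'}\rangle$ and $u_1(x)-\langle f_x,f_{x'}\rangle$, so only $u_1$ has to be fixed. We now identify $S$ with the compact set $u_1(S)\subset\mathbb R$. A flat point is identified with its constant value.

*Step 4: The averages are equicontinuous.* For $a<b$ in $S$, call $[a,b]$ *free* if it contains no flat point other than possibly one endpoint. Choose $q\in(0,1)$ so that the strictly concave function $q\log x+(1-q)\log(1-x)$ agrees at $a$ and $b$. For a free interval, (8) with $u=u_1$ would force $A\in\{a,b\}$. Then $A$ would equal the only flat endpoint, which violates one of the inequalities in (8).

So a free interval has a midpoint, and both of the resulting parts are free. After $j$ rounds of subdivision, (7) shows that every part has relative length between $\kappa^j$ and $(1-\kappa)^j$. Every average is monotone along the subdivision points, with increments at most $(1-\kappa)^j$. Hence $[a,b]\subset S$, and the averages are monotone and equicontinuous on $[a,b]$.

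Suppose next that a non-flat point $z$ has flat points on both sides, and let $\alpha<z<\beta$ be the nearest ones. The interval $[z,\beta]$ is free, and so lies in $S$. Each $[\alpha,z']$ with $z\le z'<\beta$ is free. Every average is therefore monotone on $[\alpha,\beta]$, and $\alpha\le u(z)\le\beta$.

Now approach a point $a\in S$ from one side. If flat points accumulate at $a$ from that side, the last inequality gives equicontinuity. Otherwise, the approach eventually stays in a free interval with endpoint $a$. This proves Step 4.

By Lemma 9, $\|f_x-f_{x'}\|_\infty\le\omega(|x-x'|)$ for a modulus of continuity $\omega$. By symmetry,
$$|W(x,y)-W(x',y')|\le\omega(|x-x'|)+\omega(|y-y'|)$$
for almost all $(x,x',y,y')$. Means of $W$ over products of shrinking balls therefore converge uniformly to a continuous version of $W$. For this version, $f_x=W(x,\cdot)$ for every $x$. Level 1 is available.

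### B.5 Additivity and Log-Concavity

If $S$ is a single point, $W$ is constant and we are done. Assume it is not.

Two flat points $a,b$ would both have the value $W(a,b)$, so there is at most one. In case (8), that point is itself a midpoint. Midpoints therefore always exist. By Lemma 9 and continuity, (6) and (7) also hold for each function $W(\cdot,y)$. Subdividing from the extreme points of $S$ shows that $S$ is an interval, and that each $W(\cdot,y)$ is constant or strictly monotone.

*The graphon as a mean.* Put $D(x):=W(x,x)$. The argument of Step 1, applied to a single pair, gives
$$W^\pm(a,b)^2\ge D^\pm(a)D^\pm(b).\tag{9}$$
If $D(a)=D(b)$ for $a\neq b$, then $W(a,b)$ has the same value. Neither $W(\cdot,a)$ nor $W(\cdot,b)$ is then strictly monotone, so both points are flat, which is impossible. Thus $D$ is injective, and we use it as the coordinate on $S$.

In this coordinate, $a\circ b:=W(a,b)$ is a continuous symmetric operation with $a\circ a=a$. By (9), it divides $[a,b]$ at a relative position in $[\kappa,1-\kappa]$. It is therefore strictly increasing in each argument.

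Apply (2) to the scores $\log W^\pm(z_v,z_v')$ and use (4). This gives $D(m_v)=W(a_v,b_v)$. So the random point of Lemma 6 at level 1 is deterministic, with $m_v=a_v\circ b_v$. A further application of (3) and (4) gives
$$a\circ c=b\circ d=q\quad\Longrightarrow\quad(a\circ b)\circ(c\circ d)=q.\tag{10}$$

*The additive coordinate.* We adapt the dyadic construction of Aczél [1]. Let $x_0<x_1$ be the endpoints of $S$, and define $x_r$ for dyadic $r$ by repeatedly applying $\circ$ to neighbors. By the bound on relative positions, $r\mapsto x_r$ extends to a homeomorphism $[0,1]\to S$.

At each depth $n$, the points $y_i:=x_{i/2^n}$ satisfy $y_{i-1}\circ y_{i+1}=y_i$. For newly inserted points, this is the definition. For an old point $y$ with old neighbors $p,p'$, we have $p\circ p'=y=y\circ y$ by induction, and (10) gives $(p\circ y)\circ(p'\circ y)=y$.

We claim that $y_{i-k}\circ y_{i+k}=y_i$ for all admissible $k$. Let $k\ge2$ and assume the claim for smaller values. Suppose $y_{i-k}\circ y_{i+k}\ge y_i$; the other case is symmetric. By the intermediate value theorem, $y_{i-k}\circ z=y_i$ for some $z$. Since also $y_{i-k+2}\circ y_{i+k-2}=y_i$, (10) gives
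$$y_{i-k+1}\circ(z\circ y_{i+k-2})=y_i=y_{i-k+1}\circ y_{i+k-1}.$$
Strict monotonicity yields $z\circ y_{i+k-2}=y_{i+k-1}$, and then $z=y_{i+k}$. This proves the claim.

By continuity, $x_r\circ x_s=x_{(r+s)/2}$ for all $r,s$. Take $r$ as the coordinate, so that $S=[0,1]$. Then $W(r,s)=F(r+s)$, where $F(\sigma):=x_{\sigma/2}$ is continuous and strictly increasing. Inequality (3) now says that every score is midpoint concave, and hence concave. In particular, $\log F$ and $\log(1-F)$ are concave.

*The latent distribution.* Choose $\sigma\in(0,2)$ with $F(\sigma)=i/(i+j)$ rational. Let $T_N$ have density proportional to $[F^i(1-F)^j]^N$ on $[0,2]$, so that $T_N\to\sigma$ in distribution. Let $Y\sim\mu$ be independent of $T_N$. At $x\in[0,1]$, the density of $T_N-Y$ is proportional to
$$\int F(x+y)^{Ni}\,(1-F(x+y))^{Nj}\,d\mu(y).$$
This is the function of a star whose $N(i+j)$ leaves are terminals, evaluated at $(x,\dots,x)$. It is therefore log-concave in $x$.

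Weak limits of log-concave measures are log-concave, and a log-concave measure on the line that is not a point mass has a log-concave density [6]. Thus $\mu$ is log-concave on every compact subinterval of $(\sigma-1,\sigma)$ whose endpoints are not atoms. As $\sigma$ varies, the interiors of these intervals cover $[0,1]$. Since $\mu$ has support $[0,1]$, it has a density whose logarithm is finite and locally concave on $(0,1)$, and hence concave. So $W$ is additive log-concave. □

## C Proof of Corollary 2

Let $W_0$ have two equal blocks, with value $\tau$ within blocks and $1-\tau$ between them, where $\tau$ is small. Level 1 is available. A signed pair acts as a Boolean constraint $x\ne x'$ or $x=x'$. It contributes $\log(1-\tau)$ if satisfied and $\log\tau$ otherwise.

Given an instance $G$ of the problem in Sec. 2.1, consider the following function of variables in $\{0,1\}$:
$$(1-z)\lfloor\theta n\rfloor+\sum_{vw\in G}z\,(1-x_v-x_w+2x_vx_w).$$
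Its minimum is $\lfloor\theta n\rfloor$ for $z=0$ and $\mathrm{unc}(G)$ for $z=1$. Following [22], replace each product $x_vx_w$ by a new variable $y$, and add the penalty $3(x_vx_w-2x_vy-2x_wy+3y)$. This gives a quadratic polynomial with the same two minima.

Introduce a reference variable $o$. Constraints are invariant under flipping all variables, so we may assume $o=0$. Now $x=1\{x\ne o\}$ and $2xx'=x+x'-1\{x\ne x'\}$. Up to an additive constant, twice the polynomial therefore counts the violations in a list $\mathcal L$ of $O(n)$ constraints.

Let $\mathcal L'$ be $\mathcal L$ together with $k=\lfloor\varepsilon_0n\rfloor$ copies of $z\ne o$. For large $n$,
$$\mathrm{val}(\mathcal L')-\mathrm{val}(\mathcal L)=\begin{cases}k\log(1-\tau)&\text{if }\mathrm{unc}(G)\le(\theta-\varepsilon_0)n,\\ k\log\tau&\text{if }\mathrm{unc}(G)\ge(\theta+\varepsilon_0)n.\end{cases}$$
Lemma 5 turns these lists into patterns $H\subset H'$. Lemma 2 applies because $\Pi$ has full support, and supplies a pattern $B$. Condition on $B$ and $H$, and reveal the edges of $H'\setminus H$ one at a time, with predictive probabilities $p_1,p_2,\dots$.

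Each $p_i$ is at least $\tau/4$. If the accuracies in the two lemmas are small enough and $n$ is large, the mean of the $\log p_i$ is within $\tau$ of $\log(1-\tau)$ in the first case, and within $\tau$ of $\log\tau$ in the second. Apply Markov's inequality to $-\log p_i$ and to $\log(4p_i/\tau)$, respectively. Given $\varepsilon<\frac12$, for small enough $\tau$ more than half of the $p_i$ exceed $\frac12+\varepsilon$ in the first case, and more than half are below $\frac12-\varepsilon$ in the second. A majority vote over $\varepsilon$-predictions distinguishes the two cases. □
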